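\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\may}[1]{\langle #1\rangle}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\mayc}[1]{\may{\code{#1}}}
\newcommand{\only}{\,{!}}
\newcommand{\PAR}[1]{\medskip\noindent\textbf{#1.}}

\title{What the tantum can say briefly\\[1mm]
\large Length bounds for laws of incompatibility in cathoristic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cathoristic logic was designed to express incompatibility without negation,
quantifiers or identity. We ask how long its formulae must be to reproduce a
first-order law that makes pairs of atomic sentences incompatible according to
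which of their arguments are identical. There are $n$ names, and every occurrence
of an action counts as one symbol. Length $O(\log n)$ always suffices, and we give
a decidable condition that is necessary and sufficient for bounded length. Among
laws for one predicate that compare arguments position by position, sets of
functional dependencies have bounded length and all others need $\Theta(\log n)$.
In general there are infinitely many intermediate rates: for each $k\ge1$ some law
needs exactly $\Theta(\log^{(k)}n/\log^{(k+1)}n)$ symbols, where $\log^{(k)}$ is
the $k$-fold logarithm.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose nobody supports two football teams. Then ``Jack supports Arsenal'' rules
out ``Jack supports Everton''. For the same reason, ``Jack supports Arsenal or
Liverpool'' rules out ``Jack supports Everton or Fulham''. First-order logic treats
the two cases alike, with quantifiers and identity:
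\begin{gather*}
\forall x\,y.\,(\mathit{Team}(x)\land \mathit{Team}(y)\to x=y),\\
\forall x_1x_2y_1y_2.\,\Big(\mathit{Either}(x_1,x_2)\land \mathit{Either}(y_1,y_2)
   \to \textstyle\bigvee_{i,j}x_i=y_j\Big).
\end{gather*}

Evans and Berger \cite{EB} introduced \emph{cathoristic logic} to do without this
machinery. Their operator $!A$, the \emph{tantum}, says that only the actions in the
finite set $A$ are allowed. If $\mathit{Team}(x)$ is written
\[
\may{\mathit{jack}}\may{\mathit{supports}}(\may{x}\land\only\{x\}),
\]
then the right incompatibilities hold with no axiom at all, and the formula has the
same length however many teams there are. Such brevity is one of their main
arguments for the logic.

The second case is less obliging. The formulae
$!\{\mathit{arsenal},\mathit{liverpool}\}$ and
$!\{\mathit{everton},\mathit{fulham}\}$ are compatible, since both hold where nothing
is allowed. We shall see that no other short formulae work either. With $n$ teams,
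$\Theta(\log n)$ symbols are needed, and that many are enough even for conjunctions
of propositional literals. This paper determines which laws of this kind the tantum
can express in bounded length, and studies what the others cost.

\subsection{Laws and their cost}

By a \emph{law} we mean a finite set of axioms of the form
\[
\forall \bar x\,\bar y.\,\big(P(\bar x)\land\theta(\bar x,\bar y)\to\neg Q(\bar y)\big),
\]
where $\theta$ is a Boolean combination of identities and no atomic sentence
excludes itself. A \emph{rendering} of the law over $n$ names gives each atomic
sentence a quantifier-free cathoristic formula, so that two formulae are
incompatible just when the law says that the sentences are. The \emph{cost} $L(n)$
is the length of the longest formula in a best rendering.

A rendering may be chosen afresh for each $n$, need not be uniform in the names,
and may use any auxiliary actions. So the lower bounds below do not depend on a
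style of translation. Each occurrence of an action counts as one symbol, including
occurrences inside a tantum. Without the latter charge the question would be empty,
since a sentence could list for free all the sentences compatible with it.

\subsection{Results}

Every law has cost $O(\log n)$. Within that range we prove the following.
\begin{itemize}
\item The cost is bounded exactly when the law satisfies a finite combinatorial
condition, which we call being \emph{pivoted}. Otherwise it is
$\Omega(\log^{(r+1)}n)$, where $r$ is the largest arity
(Theorem~\ref{thm:pivot}).
\item A simple obstruction, present in the law for $\mathit{Either}$, forces cost
$\Theta(\log n)$ (Theorem~\ref{thm:cross}). Consequently, laws of arity at most two
have bounded or logarithmic cost. So do laws for one predicate that compare
arguments position by position, and here the laws of bounded cost are precisely the
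sets of functional dependencies (Corollaries~\ref{cor:binary} and~\ref{cor:fd}).
\item This dichotomy fails in general. For every $k\ge1$ there is a law of arity
$k+5$ with cost
\[
\Theta\big(\log^{(k)}n\,/\,\log^{(k+1)}n\big)
\]
(Theorem~\ref{thm:hierarchy}). Thus the number of logarithms in the first result is
optimal up to an additive constant.
\end{itemize}
The last result is the main one. The laws mention nothing but identity, yet their
shortest renderings amount to colourings of graphs. All the unbounded costs are due
to the absence of quantifiers: in quantified cathoristic logic every law has a
rendering of bounded length (Proposition~\ref{prop:quant}).

\subsection{Outline}

Section~\ref{sec:prelim} collects the combinatorial background.
Section~\ref{sec:logic} recalls the logic and defines cost.
Sections~\ref{sec:bounded}, \ref{sec:log} and~\ref{sec:inter} treat bounded,
logarithmic and intermediate cost in turn. The last of these can be read directly
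after Section~\ref{sec:logic}. We end with related work and open problems. Routine
proofs are in the appendix.

\section{Mathematical preliminaries}\label{sec:prelim}

\PAR{Notation}
We write $[n]$ for $\{1,\dots,n\}$. Logarithms are binary, $\exp x=2^x$, and a
superscript $(k)$ denotes $k$-fold iteration, so $\log^{(0)}n=n$. The chromatic number
of a graph $G$ is $\chi(G)$. Constants in asymptotic notation may depend on the law
under discussion.

\PAR{Ramsey's theorem}
We use the bound of Erd\H{o}s and Rado \cite{ER}. For each $r\ge1$ there is a
constant $C$ with the following property. Let $c\ge2$, $h>r$ and
$n\ge\exp^{(r)}(Chc\log c)$. Then every colouring of the $(r+1)$-element subsets of
$[n]$ with $c$ colours has a \emph{homogeneous} set of size $h$, that is, a set whose
$(r+1)$-element subsets all have one colour.

\PAR{Shift graphs}
The vertices of the \emph{shift graph} $S_k(n)$ are the $k$-tuples of distinct
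elements of $[n]$. For all distinct $y_0,\dots,y_k$, an edge joins
$(y_0,\dots,y_{k-1})$ to $(y_1,\dots,y_k)$. The next fact is known \cite{EH,CV}. As it
is usually stated for increasing tuples, the appendix recalls the proof.

\begin{lemma}\label{lem:shift}
For fixed $k\ge1$, $\chi(S_k(n))=\Theta(\log^{(k-1)}n)$.
\end{lemma}

\section{Cathoristic logic and laws of incompatibility}\label{sec:logic}

\subsection{Syntax}

Fix an infinite set $\Sigma$ of \emph{actions}. With $a$ an action and $A$ a finite
set of actions, the formulae are
\[
\phi\ ::=\ \top\ \mid\ \phi\land\phi\ \mid\ \may{a}\phi\ \mid\ \only A .
\]
We shorten $\may a\top$ to $\may a$. The \emph{length} of a formula is the number of
occurrences in it of $\top$, $\land$, $!$ and actions.

Erasing the actions from a formula, with each tantum listed in some fixed order,
leaves its \emph{shape}. The places where actions stood are its \emph{slots}. A
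formula of length at most $\ell$ has fewer than $\ell$ slots. There are at most
$6^\ell$ shapes of such formulae, since in prefix notation a shape is a word of
length at most $\ell$ over five letters.

The \emph{address} of an occurrence of a subformula is the word formed by the actions
of the modalities enclosing it, outermost first. In
$\may a(\may b\land\only\{b,c\})$, both $\may b$ and the tantum have address $a$. The
shape determines which slots spell out an address.

The positive integers are actions, called \emph{names}. We assume that each finite
list $d$ of data has a code $\code d\in\Sigma$. Different lists have different codes,
no code is a name, and $*$ is an action that is neither a name nor a code.

\subsection{Semantics}

A \emph{model} is a deterministic transition system over $\Sigma$ with a start state,
in which each state $v$ has a label $\lambda(v)$. The label is $\Sigma$ or a finite
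subset of $\Sigma$, and contains the action of every transition leaving $v$. The
formula $\may a\phi$ holds at $v$ if $v$ has an $a$-successor satisfying $\phi$, and
$!A$ holds at $v$ if $\lambda(v)\subseteq A$. Truth and conjunction are as usual.
Formulae are evaluated at the start state, and two formulae are \emph{compatible} if
their conjunction has a model.

\begin{definition}
A \emph{clash} between two formulae, possibly equal, is an occurrence of a modality
$\may a$ in one and an occurrence of $!A$ in the other, with the same address and
with $a\notin A$.
\end{definition}

The following lemma is all we need from the semantics. It restates the
construction of simplest models in \cite[Section~6]{EB}, and is proved in the
appendix.

\begin{lemma}\label{lem:clash}
A set of formulae has a model if and only if there is no clash between two, possibly
equal, members.
\end{lemma}

\subsection{Laws and renderings}

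Fix finitely many predicates. A \emph{sentence} over $[n]$ is an expression
$P(\bar x)$ whose arguments are distinct names in $[n]$. Distinctness loses nothing,
since $P(a,a,b)$ can be regarded as $P'(a,b)$ for a new predicate $P'$.

\begin{definition}
A \emph{pattern} from $P$ to $Q$ is a partial injection from the argument positions
of $P$ to those of $Q$, viewed as a set of pairs. It \emph{matches} the positions of
$P$ in its domain and the positions of $Q$ in its range. The pattern of the sentences
$P(\bar x)$, $Q(\bar y)$ is $\{(i,j)\mid x_i=y_j\}$.

A \emph{law} declares each pattern between its predicates \emph{forbidden} or
\emph{permitted}. It treats a pattern and its inverse alike, and permits the
identity pattern from each predicate to itself. Two sentences are \emph{incompatible}
if their pattern is forbidden. The \emph{arity} of the law is the largest arity of
its predicates.
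\end{definition}

\begin{definition}
A \emph{rendering} of a law over $[n]$ assigns a formula $\phi_s$ to each sentence $s$,
so that for all $s$ and $t$, possibly equal, $\phi_s$ and $\phi_t$ are compatible
exactly when $s$ and $t$ are. The \emph{cost} $L(n)$ is the least $\ell$ such that some
rendering uses only formulae of length at most $\ell$.
\end{definition}

By Lemma~\ref{lem:clash}, a rendering sends every set of pairwise compatible
sentences to a satisfiable set. The lemma also shows that a background set $\Gamma$
of formulae, however large, would not lower the cost. If $\Gamma\cup\{\phi_s\}$ and
$\Gamma\cup\{\phi_t\}$ are satisfiable, then any clash in their union is between
$\phi_s$ and $\phi_t$.

For a pattern $\mu$, let $\bar x|\mu$ and $\bar y|\mu$ list the $x_i$ and the $y_j$ as
$(i,j)$ runs through $\mu$ in a fixed order. The two lists are equal exactly when the
pattern of $P(\bar x)$, $Q(\bar y)$ contains $\mu$.

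\subsection{Two general renderings}

The formulae $\may c\may *$ and $\may c\only\emptyset$ clash just as a propositional
letter and its negation do. We call them \emph{literals}.

\begin{proposition}\label{prop:log}
Every law has cost $O(\log n)$, even if only conjunctions of literals are used.
\end{proposition}

Quantified cathoristic logic \cite[Section~10]{EB} allows variables in place of
actions, and adds $\forall$ and $\exists$ ranging over $\Sigma$.

\begin{proposition}\label{prop:quant}
Every law has renderings in quantified cathoristic logic whose length is bounded
independently of $n$.
\end{proposition}

Both are proved in the appendix. In Sections~\ref{sec:bounded}--\ref{sec:inter},
formulae have no quantifiers.

\section{Laws of bounded cost}\label{sec:bounded}

Consider two sentences that give Jack different wives. To reconcile them while
keeping what they share, one must change a particular argument, the wife. We show
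that bounded cost always comes from the presence of such an argument.

\begin{definition}
An \emph{arrangement} of $P$ and $Q$ is a linear order on the positions of $P$ together
with one on the positions of $Q$. The two are chosen independently, even if $P=Q$. A
pattern is \emph{monotone} if it preserves these orders.

A \emph{pivot} for a forbidden monotone pattern $\mu$ is a position, of $P$ or of $Q$,
that is not matched by $\mu$ but is matched by every permitted monotone
$\nu\supseteq\mu$. A law is \emph{pivoted} if, for all $P,Q$ and all arrangements, every
forbidden monotone pattern with a permitted monotone extension has a pivot.
\end{definition}

This condition can be checked by finite search. The law for $\mathit{Either}$ is not
pivoted: it forbids $\emptyset$ and permits both $\{(1,1)\}$ and $\{(2,2)\}$.

\begin{theorem}[Characterisation of bounded cost]\label{thm:pivot}
Consider a law of arity $r$.
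\begin{enumerate}
\item If it is pivoted, then $L(n)=O(1)$.
\item If it is not pivoted, then $L(n)=\Omega(\log^{(r+1)}n)$.
\end{enumerate}
\end{theorem}

\subsection{Pivots suffice}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}(1)]
Let $\kappa$ consist of predicates $P,Q$, an arrangement, and a forbidden monotone
pattern $\mu$. Suppose position $i$ of $P$ is a pivot. To the sentences $P(\bar x)$ and
$Q(\bar y)$ whose arguments increase along the respective orders, give the conjuncts
\[
\mayc{\kappa,\bar x|\mu}\may{x_i}
\qquad\text{and}\qquad
\mayc{\kappa,\bar y|\mu}\only\{y_1,y_2,\dots\}
\]
respectively. The pattern $\nu$ of two such sentences is monotone. The conjuncts clash
exactly when $\nu\supseteq\mu$ and $\nu$ does not match position $i$ of $P$. This
happens if $\nu=\mu$, and it happens only if $\nu$ is forbidden.

If the pivot belongs to $Q$, exchange the roles. If $\mu$ has no permitted monotone
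extension, put $*$ in place of $x_i$. Render each sentence by the conjunction of all
its conjuncts. Different $\kappa$ use different addresses, so there are no further
clashes. Every incompatible pair is caught by some $\kappa$, and the number of
$\kappa$ does not depend on $n$.
\end{proof}

\subsection{Pivots are necessary}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}(2)]
Let $P,Q,\mu$ witness that the law is not pivoted, with positions renumbered so that
the arrangement is the natural one. Take a rendering of length at most $\ell$. For
increasing tuples, write $\phi_{\bar x}$ and $\psi_{\bar y}$ for the formulae of
$P(\bar x)$ and $Q(\bar y)$. Put $g=6\ell^2$ and $h=r+2r(r+1)g$.

\emph{Step 1: making the formulae regular.}
Colour each set $\{t_1<\dots<t_{r+1}\}$ of names with the following information about
$P$, whose arity we call $r'$, and the corresponding information about $Q$:
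\begin{itemize}
\item the shape of $\phi_{(t_1,\dots,t_{r'})}$;
\item for each $i\le r'$ and $\sigma\le\ell$, whether the $\sigma$th slots exist and hold
the same action in the two formulae indexed by $(t_1,\dots,t_{r'+1})$ with $t_i$,
respectively $t_{i+1}$, omitted.
\end{itemize}
There are $2^{O(\ell)}$ colours. So for a suitable constant $C$, if
$n\ge\exp^{(r+1)}(C\ell)$ there is a homogeneous set of size $h+r$. It suffices to
derive a contradiction from this.

Let $H$ consist of the $h$ least elements of that set, and consider only increasing
tuples from $H$. All the $\phi_{\bar x}$ have one shape. For a slot $\sigma$ and a
position $i$, changing $x_i$ alone either always changes the action in $\sigma$, or
never does. In the first case we say that $\sigma$ \emph{depends} on $i$. The same
applies to the $\psi_{\bar y}$.

Choose increasing \emph{anchors} in $H$, one for each pair in $\mu$, leaving at least
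$2rg$ elements of $H$ in each of the $|\mu|+1$ gaps. From now on, positions matched by
$\mu$ hold their anchors. Call a slot \emph{anchored} if it depends only on such
positions. An anchored slot always holds the same action. Indeed, each of two
increasing tuples can be turned into their coordinatewise minimum by lowering one
coordinate at a time from left to right. The tuple stays increasing and no anchor
moves.

\emph{Step 2: generic instances.}
For every monotone $\nu\supseteq\mu$ we find $\bar x,\bar y$ with pattern $\nu$ whose
formulae, written $\phi^\nu$ and $\psi^\nu$, satisfy two conditions.
\begin{itemize}
\item[(G1)] If a slot of $\phi^\nu$ and a slot of $\psi^\nu$ hold the same action, then
both depend only on positions matched by $\nu$.
\item[(G2)] No unanchored slot of either formula holds the action of an anchored slot
of either formula.
\end{itemize}
Identify the positions paired by $\nu$. As $\nu$ is monotone, the resulting classes
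have a linear order extending both given orders. Give each class without an anchor a
block of $g$ consecutive elements of $H$, so that the blocks and anchors are disjoint
and occur in this order. Choose a name from each block, uniformly and independently.
The pattern is then $\nu$.

Suppose a slot depends on a position not matched by $\nu$. Varying the name there
gives $g$ different actions in the slot, and leaves the other formula unchanged. So
each pair of slots violates (G1) with probability at most $1/g$. Similarly, an
unanchored slot holds any given action with probability at most $1/g$. The total
probability of failure is at most $(\ell^2+4\ell^2)/g<1$.

\emph{Step 3: finding a pivot.}
Since $\mu$ is forbidden and each formula is satisfiable, $\phi^\mu$ clashes with
$\psi^\mu$. By symmetry, suppose the modality is in slot $\sigma$ of $\phi^\mu$. By (G1),
the slots spelling the two addresses are anchored. So this modality and this tantum
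have equal addresses in $\phi^\nu$ and $\psi^\nu$, for every $\nu$.

Let $\nu$ be a permitted monotone extension of $\mu$; there is at least one. The action
in slot $\sigma$ of $\phi^\nu$ must occur in some slot $\tau$ of the tantum in
$\psi^\nu$. If $\sigma$ were anchored, then $\tau$ would be anchored by (G2). The two
slots would then agree for $\mu$ too, contrary to the clash. Hence $\sigma$ depends on
a position $i$ not matched by $\mu$. By (G1), every permitted monotone extension
matches $i$. So $i$ is a pivot, a contradiction.
\end{proof}

\section{Laws of logarithmic cost}\label{sec:log}

For the simplest laws without pivots, the bound just proved can be raised all the
way to $\log n$.

\begin{definition}
A \emph{cross} in a law is a pair of permitted patterns $\nu_1,\nu_2$ from $P$ to $Q$
such that $\nu_1\cup\nu_2$ is a pattern and $\nu_1\cap\nu_2$ is forbidden.
\end{definition}

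\begin{theorem}\label{thm:cross}
A law with a cross has cost $\Theta(\log n)$.
\end{theorem}

For these laws, which include the law for $\mathit{Either}$, the whole logic improves
on conjunctions of literals by at most a constant factor. The theorem rests on the
following lemma, proved in Section~\ref{sec:crossproof}.

\begin{lemma}\label{lem:cross}
Let $\phi_u$ and $\psi_u$, for $u\in[m]^2$, be satisfiable formulae of length at most
$\ell$. Suppose $\phi_u$ and $\psi_v$ are compatible when $u$ and $v$ agree in exactly one
coordinate, and incompatible when they agree in neither. Then $m\le2^{20\ell+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
The upper bound is Proposition~\ref{prop:log}. Let $r$ be the arity. Identifying the
positions paired by $\nu_1\cup\nu_2$ leaves at most $2r$ classes. Give each class its own
block of $m=\lfloor n/(2r)\rfloor$ names. For $(p,q)\in[m]^2$, fill each class in
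$\nu_1\setminus\nu_2$ with the $p$th name of its block, each class in
$\nu_2\setminus\nu_1$ with the $q$th, and every other class with the first. This gives a
$P$-sentence $s_{pq}$ and a $Q$-sentence $t_{pq}$.

The pattern of $s_{pq},t_{p'q'}$ is $\nu_1$ if only $p=p'$ holds, $\nu_2$ if only $q=q'$
holds, and $\nu_1\cap\nu_2$ if neither holds. Apply Lemma~\ref{lem:cross} to their
formulae.
\end{proof}

\subsection{Two dichotomies}

\begin{corollary}\label{cor:binary}
A law of arity at most two has cost $\Theta(\log n)$ if it has a cross, and bounded
cost otherwise.
\end{corollary}

\begin{proof}
Let $\mu$ witness that the law is not pivoted. We find a cross. As $\mu$ has a proper
extension, each predicate has an unmatched position. If either had just one, that
position would be a pivot. So both predicates are binary and $\mu=\emptyset$.

Patterns with two pairs match all four positions. Hence no position is matched by
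all the permitted patterns with one pair. These patterns are edges of a bipartite
graph, and pairwise intersecting edges of such a graph share a vertex. So two of them
have no position in common, and they form a cross.
\end{proof}

Call a law for a single $r$-ary predicate \emph{positional} if the compatibility of
$P(\bar x)$ and $P(\bar y)$ depends only on the \emph{agreement set}
$\{i\mid x_i=y_i\}$. For $J\subseteq[r]$, the \emph{functional dependency} $J\to i$
forbids the agreement sets that include $J$ and omit $i$. The many-to-one relations
of \cite{EB} are given by $\{1\}\to2$.

\begin{corollary}\label{cor:fd}
A positional law for one predicate has bounded cost if it is given by a set of
functional dependencies, and cost $\Theta(\log n)$ otherwise.
\end{corollary}

\begin{proof}
The dependency $J\to i$ is rendered by the conjunct
$\mayc{J,i,(x_j)_{j\in J}}(\may{x_i}\land\only\{x_i\})$.

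It remains to show that a positional law without a cross is given by dependencies.
Its permitted agreement sets include $[r]$ and are closed under intersection. Take
all dependencies that forbid no permitted set. If $J$ is forbidden, then the least
permitted set including $J$ contains some $i\notin J$. So $J\to i$ is among those
taken, and it forbids $J$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}\label{sec:crossproof}

\begin{proof}
Let $N(u)$ consist of the empty word and all words $wa$ such that $a$ occurs in a
modality or tantum with address $w$, in $\phi_u$ or in $\psi_u$. Then $|N(u)|\le2\ell$,
and $N(u)$ contains every address in the two formulae. Call $wa$ a \emph{path} of a
formula if $\may a$ occurs in it with address $w$. The \emph{status} at $u$ of a word in
$N(u)$ consists of four bits: whether it is a path of $\phi_u$, whether it is the
address of a tantum in $\phi_u$, and the same for $\psi_u$.

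Guess a status for each word, uniformly and independently. Let $U$ be the set of those
$u$ for which the guesses are right throughout $N(u)$. Each $u$ lies in $U$ with
probability at least $\delta=16^{-2\ell}$, so we can fix the guesses with
$|U|\ge\delta m^2$.

Suppose $u=(p,q)$, $o=(p,q')$ and $v=(p',q')$ lie in $U$, with $p\ne p'$ and $q\ne q'$. We
claim that
\begin{equation}\label{eq:corner}
N(u)\cap N(v)\not\subseteq N(o).
\end{equation}
The formulae $\phi_u$ and $\psi_v$ clash at some address $w\in N(u)\cap N(v)$. Say
$\phi_u$ supplies the modality $\may a$ and $\psi_v$ the tantum; the other case is
symmetric. Suppose $w\in N(o)$. Then $w$ has the same status at $o$ as at $v$, so $\psi_o$
has a tantum at $w$. This tantum lists $a$, because $\psi_o$ is compatible with $\phi_u$.
Thus $wa\in N(o)$, and $wa$ has the same status at $o$ as at $u$. So $wa$ is a path of
$\phi_o$, and $\phi_o$ clashes with $\psi_v$. But these two are compatible. This
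proves~\eqref{eq:corner}.

Fix $q\ne q'$, and let $T$ be the set of $p$ with $(p,q),(p,q')\in U$. For $p\in T$ put
\[
X_p=N(p,q)\setminus N(p,q'),\qquad Y_p=N(p,q').
\]
Then $X_p\cap Y_p=\emptyset$, while $X_p\cap Y_{p'}\ne\emptyset$ for $p\neq p'$
by~\eqref{eq:corner}. Colour words red or blue at random. The events ``$X_p$ is all red
and $Y_p$ is all blue'' are disjoint, and each has probability at least $16^{-\ell}$.
So $|T|\le16^\ell$.

Let $d_p$ count the points of $U$ with first coordinate $p$. Summing over $q\ne q'$ gives
$\sum_p d_p(d_p-1)\le16^\ell m^2$. If $\delta m\ge1$, convexity gives
$\delta(\delta m-1)\le16^\ell$. In any case
$m\le16^\ell\delta^{-2}+\delta^{-1}\le2^{20\ell+1}$.
\end{proof}

\section{Laws of intermediate cost}\label{sec:inter}

The two dichotomies might suggest that the iterated logarithm in
Theorem~\ref{thm:pivot} is an artefact of Ramsey's theorem. It is not.

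\begin{theorem}[Hierarchy of costs]\label{thm:hierarchy}
For every $k\ge1$ there is a law with two predicates, of arities $k+2$ and $k+5$, whose
cost is
\[
\Theta\!\left(\frac{\log^{(k)}n}{\log^{(k+1)}n}\right).
\]
\end{theorem}

In particular, for $r\ge6$ the bound in Theorem~\ref{thm:pivot}(2) cannot be raised to
$\Omega(\log^{(r-5)}n)$.

\subsection{The law of a graph}

Fix $d\ge k$ and two different injections $f^-,f^+:[k]\to[d]$. For a $d$-tuple $y$ of
distinct names, put $y^-=(y_{f^-(1)},\dots,y_{f^-(k)})$, and define $y^+$ likewise. Let
$G(n)$ be the graph on the $k$-tuples of distinct names in $[n]$ that joins each $y^-$ to
$y^+$. The shift graph is an example, with $d=k+1$.

\begin{definition}
The \emph{law of $G$} has sentences $P(z,p,q)$ and $Q(y,p',q',p'',q'')$, where $z$ is a
$k$-tuple, $y$ is a $d$-tuple, and the other arguments are single names. These two
sentences are compatible exactly when at least one of the following holds:
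\[
\text{(i) }\ (z,p)=(y^-,p'),\qquad
\text{(ii) }\ (z,q)=(y^+,q'),\qquad
\text{(iii) }\ (p,q)=(p'',q'').
\]
Sentences with the same predicate are always compatible.
\end{definition}

Any two of the alternatives mention a common argument of $P$, but no argument is
mentioned by all three. A short formula can deal with two alternatives, so a
rendering needs a way to discard one. A colouring of $G(n)$ provides this, since $z$
cannot share its colour with both $y^-$ and $y^+$. The next theorem says that nothing
does substantially better.

\begin{theorem}\label{thm:graph}
For the law of $G$ there is a constant $C$ such that, for all $n$ and all integers
$b,\ell\ge2$:
\begin{enumerate}
\item if $\chi(G(n))\le b^b$, then $L(n)\le Cb$;
\item if $L(n)\le\ell$, then $\chi(G(\lfloor n/3\rfloor))\le\ell^{C\ell}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Take $G=S_k$. By Lemma~\ref{lem:shift}, both chromatic numbers in
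Theorem~\ref{thm:graph} have logarithm $\Theta(\log^{(k)}n)$. So part (1) applies with
$b=O(\log^{(k)}n/\log^{(k+1)}n)$, and part (2) gives
$L(n)\log L(n)=\Omega(\log^{(k)}n)$.
\end{proof}

\subsection{From colourings to renderings}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(1)]
For a tag $t$, define
\begin{align*}
\phi^-_t&=\mayc{t,1}\may p\ \land\ \mayc{t,2,p}\mayc z\ \land\ \mayc{t,3,p}\may q,\\
\psi^-_t&=\mayc{t,1}\only\{p',p''\}\ \land\ \mayc{t,2,p'}\only\{\code{y^-}\}\ \land\
          \mayc{t,3,p''}\only\{q''\},\\[1mm]
\phi^+_t&=\mayc{t,4}\may q\ \land\ \mayc{t,5,q}\mayc z\ \land\ \mayc{t,6,q}\may p,\\
\psi^+_t&=\mayc{t,4}\only\{q',q''\}\ \land\ \mayc{t,5,q'}\only\{\code{y^+}\}\ \land\
          \mayc{t,6,q''}\only\{p''\}.
\end{align*}
The arguments of a sentence are distinct, so $p'\ne p''$ and $q'\ne q''$. It follows that
$\phi^-_t$ and $\psi^-_t$ are compatible exactly when (i) or (iii) holds. Likewise
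$\phi^+_t$ and $\psi^+_t$ are compatible exactly when (ii) or (iii) holds.

Take a proper colouring $c$ of $G(n)$ by strings in $[b]^b$. Render $P(z,p,q)$ as
\[
\bigwedge_{j\in[b]}\big(\phi^-_{(j,c(z)_j)}\land\phi^+_{(j,c(z)_j)}\big).
\]
For a $Q$-sentence, choose $j$ with $c(y^-)_j\ne c(y^+)_j$, put $\gamma=c(y^+)_j$, and use
\[
\psi^+_{(j,\gamma)}\ \land\bigwedge_{\beta\in[b],\ \beta\ne\gamma}\psi^-_{(j,\beta)} .
\]
Both formulae have length $O(b)$, and they share just the tag $(j,c(z)_j)$. If
$c(z)_j=\gamma$, then $z\ne y^-$, so (i) fails, and the formulae test for (ii) or (iii).
Otherwise $z\ne y^+$, so (ii) fails, and they test for (i) or (iii).

Formulae for $P$ contain no tantum. In formulae for $Q$, modalities have the empty
address and no tantum does. So formulae for the same predicate never clash.
\end{proof}

This construction also shows why orders appear in Theorem~\ref{thm:pivot}. If
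$y^-=(y_1,y_2)$ and $y^+=(y_2,y_1)$, then comparing the two names colours $G(n)$ with two
colours, and the cost is bounded. Yet substituting the arguments into one fixed
template per predicate cannot render this law for all $n$. For take two incompatible
sentences with disjoint arguments that do not occur in the templates. The address of
their clash would consist of constants. The clashing modality would then have to
hold an argument matched by every permitted pattern, and there is no such argument.

\subsection{From renderings to colourings}

Ramsey's theorem would lose several logarithms here. We use instead a lemma whose
bound is only $\ell^{O(\ell)}$. In the grid $[m]^2$, a \emph{row} fixes the first
coordinate, a \emph{column} fixes the second, and a \emph{line} is a row or a column.

\begin{lemma}\label{lem:grid}
Let $\ell\ge2$ and $m=20\cdot6^\ell(4\ell^2)^\ell$. Let $\phi_e$, for $e\in[m]^2$, be formulae
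of length at most $\ell$. There are a set $D\subseteq[m]^2$ on which the formulae have one
shape, a set $I$ of slots whose actions are constant on $D$, and a point $e^\circ\in D$,
with these properties.
\begin{enumerate}
\item[(a)] Each slot outside $I$ takes more than $\ell$ different actions on the points of
$D$ in the row of $e^\circ$, or takes more than $\ell$ on those in the column of $e^\circ$.
\item[(b)] Given at most $\ell$ actions and at most three lines, there is $e\in D$ on none
of the lines such that no slot of $\phi_e$ outside $I$ holds one of the actions.
\end{enumerate}
\end{lemma}

The lemma is proved in Section~\ref{sec:gridproof}.

\begin{proof}[Proof of Theorem~\ref{thm:graph}(2)]
Let $m$ be as in Lemma~\ref{lem:grid}, and $n'=\lfloor n/3\rfloor$. If $n'<m$, then $G(n')$
has at most $m^k=\ell^{O(\ell)}$ vertices and we are done. Otherwise reserve, outside $[n']$,
$m$ names for $p$ and $m$ other names for $q$, and identify the pairs $(p,q)$ with $[m]^2$.
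Fix a rendering of length at most $\ell$. For a vertex $z$ of $G(n')$ and $e=(p,q)$, let
$\phi_{z,e}$ be the formula of $P(z,p,q)$.

\emph{Step 1: types.}
For each $z$, apply Lemma~\ref{lem:grid} to the $\phi_{z,e}$, obtaining $D_z$, $I_z$ and
$e^\circ_z$. Let $J_z$ be the set of slots outside $I_z$ for which the row alternative in
(a) holds. The column alternative holds for the slots outside $I_z\cup J_z$. By (b),
choose $e^*_z\in D_z$, in neither the row nor the column of $e^\circ_z$, such that
\begin{equation}\label{eq:fresh}
\text{no slot of $\phi_{z,e^*_z}$ outside $I_z$ holds an action occurring in
$\phi_{z,e^\circ_z}$.}
\end{equation}
The \emph{type} of $z$ consists of the shape on $D_z$, the sets $I_z$ and $J_z$, and the point
$e^*_z$. There are at most $6^\ell4^\ell m^2=\ell^{O(\ell)}$ types. It suffices to colour the
vertices of each type with $\ell^{2\ell}$ colours.

Fix a type, with sets $I,J$ and point $e^*=(p'',q'')$. Let $\alpha_\sigma(z)$ be the action
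in slot $\sigma$ of $\phi_{z,e^*}$. For a set $S$ of vertices of this type, call $\sigma$
\emph{settled} on $S$ if $\alpha_\sigma$ is constant on $S$.

\medskip\noindent\textbf{Claim.}
\emph{If $S$ contains an edge, there is a set $B$ of at most $\ell$ actions such that every
$z\in S$ has $\alpha_\sigma(z)\in B$ for some slot $\sigma$ not settled on $S$.}
\medskip

\emph{Step 2: the claim gives the colouring.}
A set with no edge needs one colour. By the claim, any other set $S$ is covered by the
sets $\{z\in S\mid\alpha_\sigma(z)=a\}$, with $\sigma$ unsettled and $a\in B$. There are at
most $\ell^2$ of these, and each has fewer unsettled slots than $S$. By induction, a set
with $u$ unsettled slots can be coloured with $\ell^{2u}$ colours, and $u\le\ell$.

\emph{Step 3: proof of the claim.}
Choose $y$ with $y^-,y^+\in S$. Let $p'$ be the first coordinate of $e^\circ_{y^-}$, and $q'$
the second coordinate of $e^\circ_{y^+}$. The choice of $e^*$ gives $p'\ne p''$ and
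$q'\ne q''$, so $Q(y,p',q',p'',q'')$ is a sentence. Let $\psi$ be its formula and $B$ the set
of actions in $\psi$. By the law, $\psi$ is compatible with
\begin{itemize}
\item[(i)] $\phi_{y^-,e}$ for every $e$ in row $p'$;
\item[(ii)] $\phi_{y^+,e}$ for every $e$ in column $q'$;
\item[(iii)] $\phi_{z,e^*}$ for every $z$.
\end{itemize}
Suppose the claim fails for this $B$. Then there is $z\in S$ such that
\begin{equation}\label{eq:settled}
\text{every slot $\sigma$ with $\alpha_\sigma(z)\in B$ is settled on $S$.}
\end{equation}
By (b), choose $e\in D_z$, outside rows $p',p''$ and column $q'$, such that no slot of
$\phi_{z,e}$ outside $I$ holds an action of $B$. None of the three alternatives in the law
holds for $(z,e)$. So $\phi_{z,e}$ and $\psi$ clash at some address $w$.

The letters of $w$ lie in $B$. Hence the slots spelling $w$ in $\phi_{z,e}$ lie in $I$, and they
hold the same actions in $\phi_{z,e^*}$. By~\eqref{eq:settled} they are settled. A settled
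slot in $I$ holds one and the same action in all $\phi_{z',e'}$ with $z'\in S$ and
$e'\in D_{z'}$. So in all these formulae, the occurrence corresponding to the clashing one
has address $w$. There are two cases.

\medskip\noindent\underline{Case 1: $\phi_{z,e}$ supplies the modality.}
Let $\sigma$ be its slot, and $!A$ the tantum in $\psi$. If $\sigma\in J$, then $\sigma$ takes
more than $\ell$ actions on row $p'$ of $D_{y^-}$. By (i) they all lie in $A$, which is
impossible. If $\sigma\notin I\cup J$, the same follows from column $q'$ of $D_{y^+}$ and
(ii). So $\sigma\in I$. But then $\phi_{z,e^*}$ has the same clash with $\psi$, contrary to
(iii).

\medskip\noindent\underline{Case 2: $\phi_{z,e}$ supplies the tantum.}
Let $\may a$ be the modality in $\psi$. By (iii), the corresponding tantum of
$\phi_{z,e^*}$ lists $a$, say in slot $\sigma$. As $a\in B$, this slot is settled, so
$\alpha_\sigma(y^-)=a$. By (i), the corresponding tantum of $\phi_{y^-,e^\circ_{y^-}}$ also
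lists $a$. Applying~\eqref{eq:fresh} to $y^-$ shows that $\sigma\in I$. So slot $\sigma$ of
$\phi_{z,e}$ holds $a$ too, contrary to the clash.

\medskip\noindent
Both cases are impossible, which proves the claim and the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grid}}\label{sec:gridproof}

\begin{proof}
Put $K=4\ell^2$. For $D\subseteq[m]^2$, let $\mathrm{lines}(D)$ be the number of lines meeting
$D$. For non-empty $D$, put $\rho(D)=|D|/\mathrm{lines}(D)$. Consider the pairs $(D,I)$ in
which $D$ is non-empty, the formulae on $D$ have one shape, and the slots in $I$ are
constant on $D$. Choose such a pair maximising $\rho(D)K^{|I|}$, and write $\rho=\rho(D)$.

The commonest shape, with $I=\emptyset$, achieves at least $m/(2\cdot6^\ell)=10K^\ell$. Hence
$\rho\ge10$. Moreover, if a slot outside $I$ is constant on $D'\subseteq D$, then maximality
gives
\begin{equation}\label{eq:max}
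|D'|\le\frac{\rho}{K}\,\mathrm{lines}(D').
\end{equation}

For (b), inequality~\eqref{eq:max} shows that a given slot outside $I$ holds a given
action at no more than $|D|/K$ points. So the actions exclude at most
$\ell^2|D|/K=|D|/4$ points. The points of $D$ on one line lie on distinct perpendicular
lines, so there are at most $\mathrm{lines}(D)\le|D|/10$ of them. Since $1/4+3/10<1$, some
point remains.

For (a), fix a slot $\sigma\notin I$. Call a line \emph{poor} if $\sigma$ takes at most $\ell$
actions on its points in $D$. Let $D_\sigma$ be the set of points of $D$ whose row and column
are both poor. Partition $D_\sigma$ by the action in $\sigma$. Each line meets at most $\ell$
parts, so summing~\eqref{eq:max} over the parts gives
\[
|D_\sigma|\le\frac\rho K\,\ell\,\mathrm{lines}(D)=\frac{\ell|D|}{K}.
\]
The sets $D_\sigma$ together cover at most a quarter of $D$. Any other point of $D$ serves as
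$e^\circ$.
\end{proof}

\section{Related work}

\subsection{Cathoristic logic}

Evans and Berger \cite{EB} support their claim of brevity with examples: exclusive
predicates and many-to-one relations. They also observe that an unsatisfiable set of
formulae contains an incompatible pair, which is why we consider laws about pairs
only. We know of no earlier lower bounds on the length of cathoristic renderings.
Corollary~\ref{cor:fd} shows that, among positional laws for one predicate, their
treatment of many-to-one relations already yields everything of bounded cost. The
correspondence used there between functional dependencies and families closed under
intersection goes back to Armstrong \cite{Arm}.

\subsection{Covers and labellings of graphs}

A rendering by literals is a cover of the incompatibility graph by complete bipartite
graphs, with each vertex charged for the members containing it. Hansel's lemma
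\cite{Han} shows that $n$ mutually exclusive sentences then need $\log n$ literals in
some formula. Rintanen \cite{Rin} uses cliques and bicliques to compress exclusion
constraints in planning. Lower bounds for literals do not carry over to cathoristic
logic, where mutual exclusion has bounded cost. Theorem~\ref{thm:cross} recovers the
logarithmic bound, for laws with a cross, against the stronger language.

Equality-based labelling schemes, studied by Harms, Wild and Zamaraev \cite{HWZ}, may
apply any Boolean function to equality tests between two labels. Every law trivially
has such a scheme of constant size, so that measure does not separate the laws
considered here.

Closest in spirit to Theorem~\ref{thm:graph} is a result of Esperet, Gimbel and King
\cite{EGK}. They show that $\Theta(\log\log\chi(G))$ equivalence relations are needed to
cover the line graph of $G$. Their measure counts all relations in the cover. Ours
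charges each sentence for its own formula only, and line graphs have bounded cost in
that sense.

\subsection{Ramsey theory and set systems}

Using Ramsey's theorem to make an arbitrary scheme depend only on order is an idea
familiar from Yao \cite{Yao} and from Naor and Stockmeyer \cite{NS}. The lower bound in
Lemma~\ref{lem:shift} is due to Erd\H{o}s and Hajnal \cite{EH}, and the upper bound is the
colour reduction of Cole and Vishkin \cite{CV}. The bound on $|T|$ in
Lemma~\ref{lem:cross} is a weak form of Bollob\'as's inequality for pairs of sets
\cite{Bol}, by the random colouring argument associated with Tuza \cite{Tuz}. The maximal
choice in Lemma~\ref{lem:grid} follows the usual way of finding the kernel of a sunflower,
as in \cite{ALWZ}. We maximise the number of points per line rather than the number of
points, which is what gives property (a).

\section{Open problems}

\subsection{The possible rates}

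We have characterised bounded cost, but have not listed all the unbounded rates.
Avart, Kay, Reiher and R\"odl \cite{AKRR} show that a graph on increasing tuples, defined
by a single order type, has chromatic number $\Theta(\log^{(k)}n)$ for some $k\ge0$. Is every
unbounded cost of the form $(\log^{(k)}n)^{1+o(1)}$? If so, can $k$ be computed from the law?

\subsection{Small arities}

Intermediate costs do not occur in arity two, by Corollary~\ref{cor:binary}. They do occur
in arity six, by Theorem~\ref{thm:hierarchy}. We do not know the least arity at which they
appear.

\begin{thebibliography}{99}
\small
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower
lemma. \emph{Annals of Mathematics} 194, 2021.
\bibitem{Arm} W.~W. Armstrong. Dependency structures of data base relationships. In
\emph{Proc.\ IFIP Congress}, 1974.
\bibitem{AKRR} C.~Avart, B.~Kay, C.~Reiher and V.~R\"odl. The chromatic number of finite
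type-graphs. arXiv:1603.05134, 2016.
\bibitem{Bol} B.~Bollob\'as. On generalized graphs. \emph{Acta Math.\ Acad.\ Sci.\ Hungar.}
16, 1965.
\bibitem{CV} R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal
parallel list ranking. \emph{Information and Control} 70, 1986.
\bibitem{EH} P.~Erd\H{o}s and A.~Hajnal. On chromatic number of infinite graphs. In
\emph{Theory of Graphs (Tihany, 1966)}, 1968.
\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Combinatorial theorems on classifications of subsets of
a given set. \emph{Proc.\ London Math.\ Soc.} (3) 2, 1952.
\bibitem{EGK} L.~Esperet, J.~Gimbel and A.~King. Covering line graphs with equivalence
relations. arXiv:1006.3692, 2010.
\bibitem{EB} R.~P. Evans and M.~Berger. Cathoristic logic: a modal logic of incompatible
propositions. arXiv:1411.7158, 2014.
\bibitem{Han} G.~Hansel. Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser
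une fonction bool\'eenne sym\'etrique de $n$ variables. \emph{C.~R. Acad.\ Sci.\ Paris} 258,
1964.
\bibitem{HWZ} N.~Harms, S.~Wild and V.~Zamaraev. Randomized communication and implicit graph
representations. arXiv:2111.03639, 2021.
\bibitem{NS} M.~Naor and L.~Stockmeyer. What can be computed locally? \emph{SIAM J.\ Computing}
24, 1995.
\bibitem{Rin} J.~Rintanen. Compact representation of sets of binary constraints. In
\emph{Proc.\ ECAI}, 2006.
\bibitem{Tuz} Z.~Tuza. Inequalities for two set systems with prescribed intersections.
\emph{Graphs and Combinatorics} 3, 1987.
\bibitem{Yao} A.~C. Yao. Should tables be sorted? \emph{J.~ACM} 28, 1981.
\end{thebibliography}

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:shift}}

\begin{proof}
The graph $S_1(n)$ is complete. For a $(k+1)$-tuple $y$, let $y^-$ and $y^+$ be its first and
last $k$ entries.

Take a proper colouring $c$ of $S_k(n)$ with $\chi\ge2$ colours, written in binary. Colour $y$
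by $(j,c(y^-)_j)$, where $j$ is the first bit at which $c(y^-)$ and $c(y^+)$ differ. If
$y^+=\tilde y^-$ and both tuples choose $j$, then $c(\tilde y^-)_j=c(y^+)_j\ne c(y^-)_j$. So
$\chi(S_{k+1}(n))\le2\lceil\log\chi\rceil$, which gives the upper bound.

For the lower bound, consider only increasing tuples. Given a proper colouring of the
$(k+1)$-tuples with $\chi$ colours, assign to each $k$-tuple $z$ the set of colours of the $y$
with $y^-=z$. The colour of $y$ lies in the set of $y^-$ but not in that of $y^+$. So the
$k$-tuples have a proper colouring with $2^\chi$ colours. By induction,
$\chi(S_k(n))\ge\log^{(k-1)}n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clash}}

\begin{proof}
In a model of the set, determinism ensures that each address $w$ leads to a unique state.
Every subformula with address $w$ holds there. If $\may a\phi$ and $!A$ are two of them, then
$a$ lies in the label of that state, and the label is included in $A$. So there is no clash.

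Conversely, suppose there is no clash. As states take the empty word, which is the start
state, and the words $wa$ such that $\may a$ occurs with address $w$. Put an $a$-transition
from $w$ to each such $wa$. Label $w$ with the intersection of all $A$ such that $!A$ occurs
with address $w$, or with $\Sigma$ if there are none. As there is no clash, each label contains
the outgoing actions, so this is a model. By induction, every subformula with address $w$
holds at $w$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:log}}

\begin{proof}
Let $r$ be the arity. If $X,Y\subseteq[n]$ are disjoint and have size at most $r$, a random
subset of $[n]$ includes $X$ and avoids $Y$ with probability at least $4^{-r}$. There are at most
$(n+1)^{2r}$ such pairs. So there are sets $B_1,\dots,B_h$, with $h=O(\log n)$, one of which does
this for any given pair.

Let $\kappa=(P,Q,\mu)$ with $\mu$ forbidden. For sentences $P(\bar x)$ and $Q(\bar y)$, let $X$ and
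$Y$ be the sets of their arguments at positions not matched by $\mu$. Give $P(\bar x)$ the literal
$\mayc{\kappa,j,\bar x|\mu}\may *$ whenever $X\subseteq B_j$. Give $Q(\bar y)$ the literal
$\mayc{\kappa,j,\bar y|\mu}\only\emptyset$ whenever $Y\cap B_j=\emptyset$. Two of these clash exactly
when $\bar x|\mu=\bar y|\mu$ and $X\cap Y=\emptyset$, that is, when the pattern is $\mu$. Conjoin the
literals for all $\kappa$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quant}}

\begin{proof}
With $\kappa$, $X$ and $Y$ as in the previous proof, give $s=P(\bar x)$ the conjunct
\[
\forall v.\ \mayc{\kappa,\bar x|\mu}\mayc s\may v\only X ,
\]
and give $t=Q(\bar y)$ the conjunct
\[
\forall u.\exists v.\ \Big(\mayc{\kappa,\bar y|\mu}\may u\mayc t\may v\ \land\
   \mayc{\kappa,t,*}\big(\may v\land\only(Y\cup\{*\})\big)\Big).
\]
If $s,t$ have pattern $\mu$, then a witness $v$ for $u=\code s$ would lie in both $X$ and
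$Y\cup\{*\}$. These sets are disjoint, so the formulae are incompatible.

Conversely, let $S$ be a set of pairwise compatible sentences. We choose a witness for each
$\kappa$, each $Q$-sentence $t\in S$ and each $u$. Suppose $u=\code s$ for a $P$-sentence $s\in S$
whose pattern with $t$ contains $\mu$. That pattern is permitted, so it properly contains $\mu$, and
we choose $v\in X\cap Y$. In all other cases choose $v=*$. The resulting quantifier-free instances
of all the conjuncts have no clash. By Lemma~\ref{lem:clash} they have a model, and it satisfies
the formulae of all sentences in $S$.
\end{proof}

\end{document}
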